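# LIMITS TO TIGHTENING LAWLER'S RELAXATION OF THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

Lawler's bound for the quadratic assignment problem is the minimum of a linear cost over $n!\,[(n-1)!]^n$ permutation matrices, of which only $n!$ are feasible. This paper asks which of the others can be discarded. It is shown that every hereditary rule that discards any of them, and in particular every such rule given by forbidden patterns, makes the bound NP-hard to compute, even for two commodities with linear costs. A sign condition, which is not hereditary, divides the number of matrices by $2^n$ and can be imposed in randomized polynomial time for polynomially bounded integer costs. For large $n$, minimization over any smaller group containing the feasible matrices includes the traveling-salesman problem. Finally, for large $n$ and $N\ge 7\log_2 n$, an exact linear program for the $N$-adic problem needs $n!$ inequalities.

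## 1. Introduction

The *quadratic assignment problem*, in the form given by Lawler [8], asks for an $n\times n$ permutation matrix $X=\|x_{ij}\|$ that minimizes

$$\sum_{ij}\sum_{pq}c_{ijpq}x_{ij}x_{pq}. \tag{1}$$

The indices $i,p$ name *plants*, and $j,q$ name *locations*. In an *$m$-commodity problem with linear costs*,

$$c_{ijpq}=\sum_{\kappa=1}^m t^{(\kappa)}_{ip}d^{(\kappa)}_{jq},$$

and a further amount $b_{ij}$ is added to $c_{ijij}$. The matrices $T^{(\kappa)}$ and $D^{(\kappa)}$ need not be symmetric.

The cost (1) is linear in the Kronecker square of $X$. Lawler obtains a lower bound by minimizing this linear function over a larger set of $n^2\times n^2$ permutation matrices, which can be described as follows.¹

An *array* of order $n$ consists of one bijection $\sigma_i$ from plants to locations for each plant $i$, subject to the condition that

$$z(i)=\sigma_i(i)$$

is also a bijection. The $\sigma_i$ are the *rows*, and $z$ is the *diagonal*. The matrix of the array carries the pair $(i,p)$ to $(z(i),\sigma_i(p))$, and its cost is

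$$\sum_{ip}c_{i,z(i),p,\sigma_i(p)}. \tag{2}$$

There are $n!\,[(n-1)!]^n$ arrays. The Kronecker squares are the $n!$ *uniform* arrays, whose rows are all equal. The minimum of (2) over all arrays is found by solving $n^2+1$ linear assignment problems.

A *tightening* is a family of arrays, of all orders, that contains every uniform array and omits at least one array. Minimizing (2) over a tightening gives a valid bound that is never worse than Lawler's and is sometimes better. Lawler compared his restrictions to the exclusion of short subtours in the traveling-salesman problem, and remarked that such direct measures have limited effect. The main result below is that no further hereditary measure can be added unless P = NP.

Section 2 defines hereditary tightenings and reviews earlier work. Sections 3 and 4 prove that all of them are NP-hard. Section 5 gives a tractable tightening of another kind, and Section 6 shows that it is smallest among groups. The last section treats exact linear programs for $N$-adic problems.

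¹ Gilmore [5] obtained the same bound independently for a single commodity.

## 2. Hereditary Tightenings

Suppose that a nonempty set $I'$ of plants satisfies

$$\sigma_i(I')=z(I')\qquad(i\in I').$$

The rows belonging to $I'$, restricted to $I'$, then form a smaller array, called a *subarray*. A family is *hereditary* if it is closed under taking subarrays and under renaming plants and locations.

Any rule that forbids a collection of patterns of entries, under all namings, defines a hereditary family. The collection may be infinite. Examples of hereditary tightenings are given by the following rules.

- For each $p$, the entries $\sigma_i(p)$ take at most $r$ values, where $r\ge1$ is fixed.
- $\sigma_i(p)=z(p)$ holds if and only if $\sigma_p(i)=z(i)$.
- No permutation $z^{-1}\sigma_i$ has a cycle of a given length $\ell\ge2$.
- One given nonuniform array, however large, does not occur as a subarray.

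The closest earlier result appears to be that of Li, Pardalos, Ramakrishnan and Resende [10], who showed that it is NP-complete to decide whether the bound equals the optimum. This rules out an efficient bound that is better on *every* instance with a gap. A tightening need only be better on *some* instance.

The linear program of Adams and Johnson [1] does improve the bound in polynomial time. It admits fractional matrices, and so is not a tightening in the present sense.

Theorem 1 is analogous to the theorem of Lewis and Yannakakis [9] on hereditary graph properties. For the traveling-salesman problem the corresponding subject is restricted cycle covers; see Manthey [12].

## 3. A Two-Commodity Construction

Let plants and locations be named by the same set $I$ of $n$ elements. Let $\gamma$ be a permutation of $I$ without fixed points, whose cycles $C_v$ are indexed by a set $V$. For $S\subseteq V$, define

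$$z_S(i)=\begin{cases} i&\text{if } i\in C_v \text{ for some } v\in S,\\ \gamma(i)&\text{otherwise.}\end{cases}$$

Designate some plants as *guides*. Each guide $i$ has a *color*, 1 or 2, and an injective map $\varphi_i$ from a subset of $I\setminus\{i\}$ into $I\setminus\{i\}$. It is required that

(3) if $i$ and $\gamma(i)$ are both guides, their colors differ.

An array *conforms to $S$* if its diagonal is $z_S$ and $\sigma_i$ extends $\varphi_i$ for every guide $i$ with $z_S(i)=i$.

**Lemma 1:** One can construct in polynomial time a two-commodity problem with linear costs, whose data are integers of absolute value polynomial in $n$, with the following property. An array that conforms to $S$ has cost $-|S|$, and an array that conforms to no set has positive cost. If only one color is used, one commodity suffices.

*Proof:* Put $\Lambda=|V|+1$. Let $i$ be a guide of color $\kappa$, and let $p_1,\dots,p_r$ be the domain of $\varphi_i$. Set

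$$t^{(\kappa)}_{i,p_s}=\Lambda s,\qquad d^{(\kappa)}_{i,\varphi_i(p_s)}=n-s\qquad(s=1,\dots,r).$$

The other entries of row $i$ are 0 in $T^{(\kappa)}$ and $n$ in $D^{(\kappa)}$. All matrix rows not specified in this way are zero.

Consider the contribution of row $\sigma_i$ to (2), apart from linear costs. It is nonnegative. It vanishes if $i$ is not a guide, and by (3) it vanishes if $z(i)=\gamma(i)$. If $i$ is a guide and $z(i)=i$, it equals

$$\Lambda\sum_s s(n-e_s),\qquad e_s=n-d^{(\kappa)}_{i,\sigma_i(p_s)}.$$

The nonzero $e_s$ are distinct members of $\{1,\dots,r\}$. Hence

$$\sum_s se_s\le\tfrac12\sum_s(s^2+e_s^2)\le\sum_s s^2,$$

with equality throughout exactly when $e_s=s$ for all $s$. The contribution is therefore $a_i=\Lambda\sum_s s(n-s)$ if $\sigma_i$ extends $\varphi_i$, and at least $a_i+\Lambda$ if it does not.

Put $a_i=0$ for plants that are not guides, and define

$$b_{ii}=-a_i,\qquad b_{i,\gamma(i)}=0,\qquad b_{ij}=\Lambda\ \text{ otherwise}.$$

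Each plant now contributes either 0 or at least $\Lambda$. The permutations with $z(i)\in\{i,\gamma(i)\}$ for all $i$ are exactly the $z_S$. Thus all contributions vanish exactly when the array conforms to some set.

Finally, lower $b_{ii}$ by 1 for one plant in each cycle. This subtracts $|S|$ from the cost of an array conforming to $S$, and at most $|V|<\Lambda$ from the cost of any array. Q.E.D.

## 4. Hardness of Hereditary Tightenings

For a graph $G$ on $\nu$ vertices, let $\alpha(G)$ be the largest size of an independent set. Let $\alpha_k(G)$ be the largest size of a vertex set containing no clique on $k$ vertices. Zuckerman [15], derandomizing a theorem of Håstad [6], proved that for each $\varepsilon>0$ it is NP-hard to approximate $\alpha(G)$ within a factor $\nu^{1-\varepsilon}$.

**Lemma 2:**² For each fixed $k\ge2$, it is NP-hard to find a number $\beta$ such that $\alpha(G)\le\beta\le\alpha_k(G)$.

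*Proof:* The usual bound on Ramsey numbers gives

$$\beta\le\alpha_k<\binom{\alpha+k-1}{k-1}\le(\alpha+1)^{k-1}\le(2\alpha)^k.$$

Therefore $1\le\beta/\alpha\le2\beta^{1-1/k}\le2\nu^{1-1/k}$. Apply Zuckerman's theorem with $\varepsilon=1/(2k)$. Q.E.D.

The difficulty in applying this lemma is that the only arrays known to belong to a tightening are the uniform ones. It is overcome by one intermediate class. Given a bijection $z$ and a pairing $\mu$ of the plants, define the *paired array*

$$\sigma_i(p)=\begin{cases}z(p)&\text{if }p=i\text{ or }p=\mu(i),\\ z(\mu(p))&\text{otherwise.}\end{cases} \tag{4}$$

Up to renaming, there is one paired array $W_t$ of each order $2t$. For example, with $\sigma_i(p)$ written in row $i$ and column $p$,

$$W_2=\begin{bmatrix}1&2&4&3\\1&2&4&3\\2&1&3&4\\2&1&3&4\end{bmatrix}.$$

Uniform arrays will be used to show that omitting a paired array is hard. Paired arrays will then be used to show that omitting anything else is hard.

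**Theorem 1:** For every hereditary tightening $\mathcal F$, computing the minimum of (2) over the members of $\mathcal F$ is NP-hard. This holds even for two-commodity problems with linear costs and polynomially bounded integer data.

*Proof:* Given a graph $G$ with vertex set $V$, we construct $\gamma$ and guides as in Section 3. For a constant $k\ge2$ depending only on $\mathcal F$, they will have two properties:

(a) if $S$ is independent, some member of $\mathcal F$ conforms to $S$;

(b) if $S$ contains a $k$-clique, no member of $\mathcal F$ conforms to $S$.

By Lemma 1, the minimum over $\mathcal F$ is then $-\beta$ with $\alpha(G)\le\beta\le\alpha_k(G)$, and Lemma 2 completes the proof.

*Case 1: $\mathcal F$ omits some $W_k$.* Since $W_1$ is uniform, $k\ge2$.

For each vertex $v$, let $C_v$ consist of two guides, one of each color, interchanged by $\gamma$. For $i\in C_v$, define

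$$\varphi_i(\gamma(i))=\gamma(i),\qquad \varphi_i(p)=\gamma(p)\quad(p\in C_u,\ u\text{ adjacent to }v).$$

If $S$ is independent, the uniform array with every row equal to $z_S$ conforms to $S$. This proves (a).

Suppose that an array conforms to a set containing a $k$-clique, and consider the $2k$ plants of that clique. The row of each one fixes its own pair and interchanges the members of each of the other $k-1$ pairs. These plants therefore form a subarray $W_k$. This proves (b).

*Case 2: $\mathcal F$ contains every paired array.* Let $K$ be an omitted array, of order $k\ge2$. Rename it so that its diagonal is the identity on $\{1,\dots,k\}$. Its rows $\tau_1,\dots,\tau_k$ then satisfy $\tau_a(a)=a$.

For each $k$-clique $e$ of $G$, fix an ordering $v_1,\dots,v_k$ of its vertices. For $a=1,\dots,k$, put into $C_{v_a}$ a guide $(e,a)$ of color 1 and a further plant $(e,a)^*$. Add two idle plants to every $C_v$. Arrange each cycle so that

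$$\gamma\big((e,a)^*\big)=(e,a).$$

Every guide is preceded in its cycle by a plant that is not a guide, so (3) holds. The number of plants is even, and is polynomial in $|V|$ because $k$ is fixed. Define

$$\varphi_{(e,a)}\big((e,b)\big)=(e,\tau_a(b))\qquad(b\ne a).$$

If an array conforms to a set containing the clique $e$, the plants $(e,1),\dots,(e,k)$ form a subarray $K$. This proves (b).

Now let $S$ be independent. A clique $e$ that meets $S$ does so in just one vertex, say its $a$th. For each such $e$, pair

$$(e,b)\quad\text{with}\quad(e,\tau_a(b))^*\qquad(b\ne a).$$

All these pairs are disjoint. Pair the remaining plants arbitrarily, call the resulting pairing $\mu$, and form the array (4) with $z=z_S$. It belongs to $\mathcal F$.

It remains to check that this array conforms to $S$. Let $i=(e,a)$ be a guide whose vertex is in $S$, and let $p=(e,b)$ with $b\ne a$. The partner of $p$ is starred, so $p\ne\mu(i)$. Since $\tau_a(b)\ne a$, that partner belongs to a vertex outside $S$. Hence

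$$\sigma_i(p)=z_S\big((e,\tau_a(b))^*\big)=\gamma\big((e,\tau_a(b))^*\big)=(e,\tau_a(b))=\varphi_i(p).$$

This proves (a). Q.E.D.

Case 2 uses a single commodity. Whether one commodity suffices in Case 1 is left open.

² The combination of Ramsey's theorem with the hardness of approximating independent sets is a known device; compare Lund and Yannakakis [11].

## 5. A Stronger Cost Bound

Take plants and locations to be $1,\dots,n$. Call an array *even* if every row has the same sign as the diagonal. Uniform arrays are even, and for $n\ge3$ the number of even arrays is

$$2^{-n}\,n!\,[(n-1)!]^n. \tag{5}$$

A subarray of an even array need not be even, so Theorem 1 does not apply.

The next proof uses the theorem of Björklund, Husfeldt and Kaski [3] that the length of a shortest simple cycle of even length in a directed graph can be found in randomized polynomial time.

**Theorem 2:** For integer costs, the minimum of (2) over the even arrays can be found, with error probability at most $1/3$, in time polynomial in $n$ and $\max|c_{ijpq}|$.

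*Proof:* Consider first a linear assignment problem in which the sign of the solution is prescribed. Solve it without that condition. This gives an optimal permutation $\pi$ and nonnegative, polynomially bounded integer reduced costs $\bar c$ that vanish on $\pi$.

Suppose that $\pi$ has the wrong sign. Each permutation of the right sign is $\pi\rho$, where $\rho$ has a cycle of even length. Deleting all the other cycles of $\rho$ leaves the sign correct and does not increase the reduced cost. It is therefore enough to find a lightest even cycle in the complete directed graph with weights $w_{pp'}=\bar c_{p,\pi(p')}$.

Replace each arc by a path of $2nw_{pp'}+1$ arcs. A cycle of length $\ell\le n$ and weight $w$ acquires length $2nw+\ell$, which has the same parity as $\ell$. Thus [3] gives the least weight.

Now let $n\ge3$. For each sign $\epsilon$ and each $i,j$, find the least value $f^\epsilon_{ij}$ of $\sum_p c_{i,j,p,\sigma(p)}$ over permutations $\sigma$ of sign $\epsilon$ with $\sigma(i)=j$. This is a problem of the above kind, of order $n-1$. Then minimize $\sum_i f^\epsilon_{i,z(i)}$ over permutations $z$ of sign $\epsilon$, and take the better of the two signs. Repetition makes the total error probability of the $2n^2+2$ calls at most $1/3$. Q.E.D.

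*Example 1:* Let $n\ge3$. Let $A$ be the array with identity diagonal whose $i$th row is the transposition of $i+1$ and $i+2$, taken modulo $n$. Give cost 0 to the unit entries of its matrix and cost 1 to every other position. Lawler's bound is 0.

Consider an even array. A row with $z(i)\ne i$ costs $n$, so if $z$ is odd the total is at least $2n$. If $z$ is even, every row differs from the corresponding row of $A$ in at least two places, and again the total is at least $2n$. The identity assignment costs $2n$. Thus the new bound is exact.

## 6. Groups of Matrices

The matrices of all arrays form a group under multiplication, and so do those of the even arrays. This section shows that (5) cannot be improved by any tractable group, whether or not it consists of arrays.

Two results on permutation groups are needed.

- *Bochert's theorem* (see [4, Section 5.4]): in a doubly transitive group of sufficiently large degree $m$ that does not contain the alternating group, each nonidentity element moves at least $m/8$ points.
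- *Scott's lemma* [13]: if a subgroup of a finite product of finite nonabelian simple groups projects onto each factor, it is a direct product of full diagonal subgroups, one for each class of a uniquely determined partition of the factors.

Given a symmetric matrix $D$ of nonnegative distances, let $T$ be the matrix of an $n$-cycle. Define the *tour costs* by $c_{ijpq}=t_{ip}d_{jq}$, with a penalty exceeding the sum of all distances added whenever exactly one of $i=p$ and $j=q$ holds.

**Theorem 3:** Let $n$ be sufficiently large. Let $\mathcal G$ be a group of $n^2\times n^2$ permutation matrices that contains all Kronecker squares and has order less than (5). Then, for every such $D$, the minimum of the tour costs over $\mathcal G$ is the length of a shortest tour.

Consequently, minimization is NP-hard for any sequence of groups that satisfies these conditions for all large $n$.

*Proof:* Regard $\mathcal G$ as acting on ordered pairs. Because of the penalty, only the elements preserving $\Omega=\{(a,b):a\ne b\}$ matter. Let $H$ be the group that they induce on $\Omega$. It contains the symmetric group $S_n$ in its natural action. It is enough to prove that

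(6) each element of $H$ acts on unordered pairs as some permutation of $1,\dots,n$ does.

The cost of each such element is then the length of a tour, and every tour is obtained from a Kronecker square.

A transposition moves only $4n-6$ points of $\Omega$. If $H$ were doubly transitive, Bochert's theorem would give $|H|\ge(n^2-n)!/2$, which exceeds (5). So $H$ is not doubly transitive.

Two distinct points of $\Omega$ are either disjoint or joined by one of four symmetric relations, where $a,b,c$ are distinct:

$$R_1:(a,b)\sim(a,c),\qquad R_2:(a,b)\sim(c,b),$$
$$R_3:(a,b)\sim(b,a),\qquad R_4:(a,b)\sim(b,c).$$

The ordered pairs of disjoint points lie in one orbit of $H$, and this orbit is symmetric. Its complement is a nonempty graph $\Gamma$, preserved by $H$, which is a union of some of the $R_s$.

*We claim that $H$ preserves $R_1$, $R_2$ or $R_3$.* This is clear if $\Gamma=R_3$, so suppose otherwise.

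Call the sets $(a,\cdot)$ and $(\cdot,b)$ *lines*. Each has $n-1$ points, and two lines share at most one. Apart from at most two points, the neighborhood of $(a,b)$ in $\Gamma$ is the union of the following list of lines:

- $(a,\cdot)$, if $R_1\subseteq\Gamma$;
- $(\cdot,b)$, if $R_2\subseteq\Gamma$;
- $(b,\cdot)$ and $(\cdot,a)$, if $R_4\subseteq\Gamma$.

Let $\Gamma'$ join two distinct points when they have more than $n/2$ common neighbors in $\Gamma$. Then $H$ preserves $\Gamma'$. For large $n$, two points are joined exactly when their lists share a line.

If $\Gamma$ contains $R_4$ and at least one of $R_1,R_2$, then $\Gamma'$ joins all points that are not disjoint. In this case $R_3$ is the relation of having the same closed neighborhood in $\Gamma'$.

Otherwise $\Gamma'$ is $R_1$, $R_2$ or $R_1\cup R_2$. In the last case, $R_3$ consists of the nonadjacent pairs with no common neighbor in $\Gamma'$. This proves the claim.

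*Suppose that $H$ preserves $R_3$.* Then $H$ acts on the $m=\binom n2$ unordered pairs, and a transposition moves $2n-4$ of them. If this action were doubly transitive, Bochert's theorem would give

$$\ln|H|\ge\ln(m!/2)=n^2\ln n-\tfrac12(1+\ln2)n^2+O(n\ln n).$$

This exceeds the logarithm of (5), which is $n^2\ln n-n^2+O(n\ln n)$.

Hence $H$ preserves the distinction between intersecting and disjoint pairs. It therefore permutes the $n$ stars, which are the only families of $n-1$ mutually intersecting pairs. This gives (6).

*Suppose that $H$ preserves $R_1$;* the case of $R_2$ is symmetric. Each element of $H$ then has the form $(i,p)\mapsto(z(i),\sigma_i(p))$. Let $E$ be the normal subgroup on which $z$ is the identity, so that $|H|=n!\,|E|$. If $E$ is trivial, (6) holds.

Otherwise regard $E$ as a subgroup of the product of $n$ symmetric groups of degree $n-1$. Conjugation by $S_n$ shows that its projection on each factor is nontrivial and normal. Its commutator subgroup $E'$ therefore projects onto the alternating group $A_{n-1}$ in each factor.

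The partition given by Scott's lemma for $E'$ is invariant under $S_n$, so it has either $n$ classes or one. With $n$ classes, $|H|$ is at least (5), contrary to hypothesis.

With one class, $E'\cong A_{n-1}$, which has only $(n-1)!$ automorphisms. The larger simple group $A_n$ must then act trivially on $E'$ by conjugation. But a 3-cycle fixing 1 acts nontrivially on its first coordinate. This is a contradiction. Q.E.D.

## 7. N-adic Assignment Problems

The $N$-adic problem minimizes a linear function of the $N$th Kronecker power of $X$. Theorems 1 and 3 are not extended to it here. There is, however, a sharp answer for another way of imposing the Kronecker condition, namely by linear inequalities in additional variables.

An *exact linear program* is a system of linear equations and inequalities whose solution set has the convex hull of the $N$th Kronecker powers as a linear image. Taking one nonnegative weight for each assignment gives such a program with $n!$ inequalities. For $N=2$, a lower bound of $2^{\Omega(n)}$ is given in [2]. It will be shown that, once $N$ is a sufficient multiple of $\log n$, not one of the $n!$ inequalities can be saved.³

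For a set $A$ of permutation matrices and a linear form $L$, let

$$A^L=\{X\in A:\ \text{no }X'\in A\text{ has }L(X')=L(X)+1\}.$$

**Lemma 3:** If sets $A_1,\dots,A_r$ have average size at most $M$, where $M\ge1$, then for some $L$ the sets $A_k^L$ have average size at most $7\sqrt n\,M^{2/3}$.

*Proof:* Put $w=\lceil M^{1/3}\rceil$. Choose the coefficients of $L$ independently, each as a sum of three independent uniform variables on $\{0,\dots,w-1\}$.

Fix a set $A$ of size $s$, and let $h(t)$ count its members with $L(X)=t$. At most $3nw$ values of $t$ occur, and $|A^L|$ is the sum of $h(t)$ over those $t$ with $h(t+1)=0$. By the Cauchy–Schwarz inequality,

$$|A^L|^2\le3nw\sum_t\big(h(t)-h(t+1)\big)^2.$$

With $\Delta=L(X)-L(X')$, the expectation of the last sum is

$$\sum_{X,X'\in A}\big(2\Pr[\Delta=0]-\Pr[\Delta=1]-\Pr[\Delta=-1]\big).$$

A term with $X=X'$ equals 2. If $X\ne X'$, the law of $\Delta$ is a convolution of three copies of the uniform law with another probability law. The first difference of the uniform law has $\ell_1$-norm $2/w$, and the uniform law has maximum $1/w$. The term is a second difference, so it is at most $4/w^3$. Hence

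$$\mathbb E|A^L|\le\sqrt{6nws}+\sqrt{12n}\,s/w.$$

The right side is increasing and concave in $s$. Its average over the sets is therefore at most $2\sqrt{12n}\,M^{2/3}<7\sqrt n\,M^{2/3}$. Q.E.D.

We also use a standard interpolation fact: any function on a set of $s$ zero-one vectors agrees there with a polynomial of degree at most $\log_2s$. To see this, split the set by a nonconstant coordinate $x$. By induction, interpolate on the larger part. Then correct on the smaller part, using an interpolating polynomial multiplied by $x$ or by $1-x$.

**Theorem 4:** For sufficiently large $n$ and $N\ge7\log_2n$, the least number of inequalities in an exact linear program for the $N$-adic problem is $n!$.

*Proof:* Suppose that such a program has $r<n!$ inequalities. Choose a solution representing each permutation matrix $X$. Let $A_k$ be the set of those $X$ whose solutions satisfy inequality $k$ strictly. Then:

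(7) if a polynomial $f$ of degree less than $N$ is nonnegative on permutation matrices and $f(X)>0$, then $X$ lies in some $A_k$ on which $f$ has no zero.

To prove (7), multiply $f$ by a variable $x_{1j}$ that equals 1 at $X$. Because rows sum to 1, the product is a linear function of the $N$th Kronecker power. Its minimum is 0, so by linear programming duality it is a nonnegative combination of the slacks. One slack with a positive multiplier is positive at $X$, and this gives the required $A_k$.

Begin with the set $U$ of all permutation matrices. While some $A_k$ has exactly one member, discard that set and delete its member from $U$ and from all the other sets. At the end there are fewer than $|U|$ sets, none is a singleton, and (7) still holds for $X\in U$. Add empty sets until there are exactly $|U|$.

Apply Lemma 3 repeatedly, with forms $L_1,L_2,\dots$, each time to the sets left by the preceding step. Put $M_*=343n^{3/2}$. Each step replaces the bound $M/M_*$ by $(M/M_*)^{2/3}$, and one may start with $M/M_*=n!$. After

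$$m=\lceil\log_{3/2}\log_2n!\rceil\le(1.71+o(1))\log_2n$$

steps, the average size is at most $2M_*$. Some $X_0\in U$ therefore survives in at most $2M_*$ of the sets.

For each set in which it survives, choose a member of $A_k$ other than $X_0$. By interpolation there is a polynomial $g$, of degree at most $\log_2(2M_*+1)$, that vanishes at the chosen members and equals 1 at $X_0$. Put

$$f(X)=g(X)^2\prod_{t=1}^m\big(L_t(X)-L_t(X_0)-1\big)^2.$$

Then $f\ge0$, $f(X_0)=1$, and the degree of $f$ is at most $(6.42+o(1))\log_2n<N$.

Let $A_k$ contain $X_0$. If $X_0$ survived in it, $g$ has a zero in $A_k$. If $X_0$ was removed at step $t$, the $t$th factor has a zero in $A_k$. This contradicts (7). Q.E.D.

Whether the same exact value holds for any fixed $N\ge2$ is left open.

³ Property (7) is the rectangle-covering argument of Yannakakis [14]. Kwan, Sauermann and Zhao [7] used products of squared linear forms to construct polytopes with at most $v$ vertices and dimension $v^{o(1)}$ that need $v^{1-o(1)}$ inequalities.
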